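# Selecting Physical Measures with Interpolation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent samplers learn stationary statistics by fitting short evolutions of their own samples. With exact evolution, every invariant measure solves this problem, including those carried by unstable periodic orbits. When a neural operator with step $h$ supplies the targets, intermediate times are reached by linear interpolation, and the resulting error has been treated as a defect. We prove that this error selects the physical measure. On the classical Lorenz attractor, the limits of distributions with self-consistency residual $o(h^2)$ are exactly the mixtures of the physical measure and the point mass at the origin. The threshold is sharp: a residual of $ch^2$ admits other limits for every $c>0$. Selection extends to generic sectional-hyperbolic attracting sets in any dimension. It requires no added noise, allows arbitrary fitting errors below the threshold, and holds even when the operator's own error is much larger than the interpolation error.

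## 1 Introduction

A chaotic attractor carries infinitely many invariant measures, but applications need the one observed along typical trajectories. This is the physical, or Sinai–Ruelle–Bowen (SRB), measure. A training objective based only on invariance cannot distinguish it from the others.

The Invariant Measure Generator (IMG) of Anonymous (2027) faces this ambiguity. It advances generated states over random short durations and fits the results by flow matching. Its authors suggest that approximation errors might favor the SRB measure through stochastic stability, and leave selection unresolved. Separately, their variant IMG-neural reaches times between two operator predictions by linear interpolation (their Eq. 48). They bound the resulting error and measure its bias (their Appendices A.1 and E.10).

Interpolation also changes the structure of the problem. An exact evolution over a random duration keeps a state on its trajectory, whereas a random point on a chord generally leaves it. We therefore ask: which distributions remain self-consistent when trajectories are replaced by chords, and how accurately must a sampler be trained for the difference to matter?

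Our answer has three parts. **(1)** Under a bracket condition on a sectional-hyperbolic attracting set, only mixtures of SRB measures and equilibria survive as limits of distributions with residual $o(h^2)$. **(2)** The threshold $h^2$ is sharp, and exactly self-consistent distributions with SRB limits exist. **(3)** The bracket condition is generic, and an explicit identity verifies it for the Lorenz equations.

## 2 Related Work

Stochastic stability is classical for hyperbolic attractors (Young, 1986; Kifer, 1988), and Cowieson & Young (2005) study it through entropy. The closest results for our systems are those of Metzger & Morales (2015), who treat elliptic diffusions around transitive sectional-hyperbolic flows, and Gianfelice & Vaienti (2018), who resample the Lorenz vector field at each crossing of a section. Araújo (2021) proves stability of the physical measures under deterministic perturbations. Kifer (1997) treats discretized random perturbations of hyperbolic systems.

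These works concern exact stationary or physical measures of a specified perturbation. A trained sampler is only approximately stationary, and its errors have no prescribed form. We classify all approximately stationary distributions down to the sharp tolerance, for a perturbation that acts in one direction and vanishes at equilibria. We know of no earlier result of this kind, even for uniformly hyperbolic attractors. Gekhtman et al. (2026) study a different notion, almost stationarity in total variation for group actions.

Randomized integrators are studied by Abdulle & Garegnani (2020) and Latz (2024). Bracket conditions yield regularity of stationary measures for random switching and splitting (Bakhtin & Hurth, 2012; Agazzi et al., 2022).

Our proof builds on the idea of recovering entropy from small noise (Kifer, 1984) and on Liao's (1989) use of the flow speed as a length scale near equilibria. The volume argument in Appendix A.1 follows Catsigeras et al. (2015) and Crovisier et al. (2020).

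## 3 Background

### 3.1 Sectional-Hyperbolic Attracting Sets

Let $F$ be a smooth vector field on $\mathbb R^d$, cut off outside a large ball. Write $\Phi^t$ for its flow and $\mathcal P_tq=(\Phi^t)_\sharp q$. Let $\Lambda=\bigcap_{t\ge0}\Phi^t(U_0)$, where $U_0$ is compact and $\Phi^t(U_0)\subset\operatorname{int}U_0$ for $t>0$. The *basin* consists of the points whose orbits approach $\Lambda$. Let $S$ be the set of equilibria in $\Lambda$.

The set $\Lambda$ is *sectional-hyperbolic* if its equilibria are hyperbolic and it has a continuous invariant splitting $E^s\oplus E^{cu}$, with $\dim E^{cu}=d_u+1\ge2$, such that
$$
\|D\Phi^t|_{E^s}\|\,\max\{1,\|(D\Phi^t|_{E^{cu}})^{-1}\|\}\le Ce^{-ct},\qquad |D\Phi^tv\wedge D\Phi^tw|\ge C^{-1}e^{ct}|v\wedge w|
$$
for $t\ge0$ and $v,w\in E^{cu}$. This class includes the nontrivial uniformly hyperbolic attractors.

We have $F\in E^{cu}$ on $\Lambda$, since a nonzero stable component would be unbounded in backward time. For a measure on $\Lambda\setminus S$ invariant under some $\Phi^T$, the flow direction has Lyapunov exponent zero, so the other exponents in $E^{cu}$ are positive. We use the following known results.

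**(F1)** Let $f=\Phi^T$, let $J=|\det Df|_{E^{cu}}|$, and let $\operatorname{Ent}$ denote metric entropy for $f$. Every $f$-invariant probability $\nu$ on $\Lambda\setminus S$ satisfies $\operatorname{Ent}(\nu)\le\int\log J\,d\nu$ (Ruelle, 1978). If $\nu$ is flow-invariant and equality holds, almost all its ergodic components are SRB measures (Ledrappier & Young, 1985).

**(F2)** The set $\Lambda$ carries finitely many ergodic SRB measures $\mu_1,\dots,\mu_{k_0}$. They describe the time averages of almost every point in the basin. The set also contains a hyperbolic periodic orbit (Araújo, 2021, Theorems A and C).

**(F3)** The Lorenz attractor at $(\sigma,\rho,\beta)=(10,28,8/3)$ is sectional-hyperbolic with $S=\{0\}$ (Tucker, 2002; Morales et al., 2004). It has a unique SRB measure (Araújo et al., 2009).

### 3.2 Interpolated Targets

An operator with step $h$ is a map $\widehat\Phi^h=\mathrm{id}+hV_h$. We assume only that it is *consistent*:
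$$
\|V_h-F\|_{C^5}\to0\qquad\text{as }h\to0. \tag{1}
$$
No rate is required. The exact map $\Phi^h$ is one example.

Fix $\Delta T>0$, and restrict $h$ to values with $\Delta T/h\in\mathbb N$. For a duration $s=(n+\alpha)h$, with $n$ an integer and $0\le\alpha<1$, the IMG-neural target is
$$
\widehat\Phi^s(u)=(1-\alpha)(\widehat\Phi^h)^n(u)+\alpha(\widehat\Phi^h)^{n+1}(u). \tag{2}
$$
For $s\sim\mathcal U(0,\Delta T)$, the variables $n$ and $\alpha$ are independent and uniform. Let $\widehat{\mathcal P}_hq$ be the law of $\widehat\Phi^s(u)$ when $u\sim q$ is independent of $s$. This is the distribution that flow matching (Lipman et al., 2023) is asked to fit when the current model is $q$.

## 4 Method

We measure self-consistency by the Wasserstein-1 residual
$$
R_h(q):=W_1(q,\widehat{\mathcal P}_hq). \tag{3}
$$
It is convex in $q$ and no larger than its $W_2$ counterpart. Working with $R_h$ makes the analysis independent of the architecture, initialization, and optimizer.

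### 4.1 Interpolation as a Random Kick

We first separate operator error from interpolation error. Following backward error analysis (Hairer et al., 2006), write $V=V_h$ and set
$$
F_h=V-\tfrac h2DV\,V+h^2\left(\tfrac1{12}D^2V(V,V)+\tfrac13DV\,DV\,V\right).
$$
Then $F_h\to F$ in $C^3$, and Taylor expansion shows that its flow satisfies $\Phi_h^h=\widehat\Phi^h+O(h^4)$. Thus $(\widehat\Phi^h)^n=\Phi_h^{nh}+O(h^3)$ for $nh\le\Delta T$. Expanding the chord and the arc to second order gives, uniformly in $u$ and $s$,
$$
\widehat\Phi^s(u)=\Phi_h^s(u)+h^2\,\frac{\alpha(1-\alpha)}2\,G(\Phi_h^su)+o(h^2),\qquad G:=DF\,F. \tag{4}
$$
The operator error changes the vector field slightly. Interpolation adds a kick of random size along the acceleration $G$.

The flow must carry these kicks into all expanding directions. Write $\operatorname{ad}_FG=[F,G]=DG\,F-DF\,G$.

**Bracket condition.** At every recurrent point $x\in\Lambda\setminus S$, the space $E^s_x$ and the vectors $F(x)$ and $\operatorname{ad}_F^jG(x)$, $j\ge0$, span $\mathbb R^d$.

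### 4.2 Selection by Self-Consistency

Define the finite-dimensional simplex
$$
\mathcal M:=\operatorname{conv}\big(\{\mu_1,\dots,\mu_{k_0}\}\cup\{\delta_p:p\in S\}\big).
$$

**Theorem 1** (Sharp selection by interpolation). *Let $\Lambda$ be a sectional-hyperbolic attracting set satisfying the bracket condition, and assume Eq. 1.*

*(a) Suppose that, along a sequence $h\to0$, we have $R_h(q_h)=o(h^2)$ and $q_h$ converges weakly to a probability $\mu$ carried by the basin. Then $\mu\in\mathcal M$.*

*(b) For small $h$ there are distributions $q_h^*$ with $R_h(q_h^*)=0$ whose limit points all lie in $\operatorname{conv}\{\mu_1,\dots,\mu_{k_0}\}$. If $k_0=1$, every element of $\mathcal M$ is a limit of distributions with zero residual.*

*(c) For every $c>0$ there are distributions $q_h$ with $R_h(q_h)\le ch^2$ for small $h$ and with no limit point in $\mathcal M$.*

*The distributions in (b) and (c) are supported in neighborhoods shrinking to $\Lambda$.*

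Appendix A gives the proof. Part (a) assumes neither a density nor compact support for $q_h$. For a uniformly hyperbolic attractor, $\mathcal M$ is a single point, so $q_h$ converges to the SRB measure. Equilibria cannot be excluded in general, because a chord at an equilibrium has length zero.

## 5 Results

We now verify the bracket condition and state what the theorem gives for an imperfectly trained sampler.

### 5.1 Lorenz–63 and Generic Flows

**Proposition 2** (Verification of the brackets). *The vectors $F$ and $\operatorname{ad}_F^jG$, $j\ge0$, span $\mathbb R^d$*

*(i) at every recurrent non-equilibrium point of the Lorenz equations, for all positive parameters;*

*(ii) at every non-equilibrium point, for a residual set of $C^\infty$ vector fields.*

*Proof.* Set $g_u(t)=D\Phi^t(u)^{-1}G(\Phi^tu)$. Differentiation gives
$$
g_u^{(j)}(t)=D\Phi^t(u)^{-1}(\operatorname{ad}_F^jG)(\Phi^tu). \tag{5}
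$$

(i) Here $F=(\dot x,\dot y,\dot z)=(\sigma(y-x),\,x(\rho-z)-y,\,xy-\beta z)$ and $G=(\ddot x,\ddot y,\ddot z)$. The first bracket is $[F,G]=D^2F(F,F)=2\dot x\,(0,-\dot z,\dot y)$. Hence
$$
\det(F,G,[F,G])=2\dot x^2(\dot y\ddot y+\dot z\ddot z)-2\dot x\ddot x(\dot y^2+\dot z^2)=-|F|^4\frac{d}{dt}\frac{\dot x^2}{|F|^2}. \tag{6}
$$
Suppose spanning fails at a non-equilibrium point $u$. By Eq. 5 and analyticity, a nonzero covector annihilates $F(u)$ and $g_u(t)$ for all $t$. The determinant in Eq. 6 then vanishes along the orbit, so $\dot x^2/|F|^2$ is constant.

If this constant is positive, $x$ is strictly monotone. If it is zero, then $x=y$ is constant, and $z$ is a nonconstant solution of a scalar autonomous equation, hence strictly monotone. In neither case is $u$ recurrent.

(ii) By induction, $\operatorname{ad}_F^jG$ equals $D^{j+1}F(F,\dots,F)$ plus a polynomial in derivatives of order at most $j$. On $2d$-jets with $F\ne0$, the map to the $d\times2d$ matrix $(\operatorname{ad}_F^jG)_{j<2d}$ is therefore a submersion. Matrices of rank less than $d$ form finitely many submanifolds of codimension at least $d+1$. By Thom's jet transversality theorem, a residual set of fields avoids their preimages. □

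**Corollary 3** (Lorenz attractor). *At the classical parameters, the probabilities on the basin that are limits of distributions with $R_h=o(h^2)$ are exactly*
$$
(1-a)\mu_{\mathrm{SRB}}+a\delta_0,\qquad 0\le a\le1.
$$

This follows from Theorem 1, Proposition 2, and (F3). Collapse onto the origin is thus the only remaining failure, and it is visible without reference data.

### 5.2 Training with Imperfect Fits

**Corollary 4** (Residual bound). *Under the assumptions of Theorem 1, let $K$ be a compact subset of the basin. For every $\varepsilon>0$ there are $C_\varepsilon,h_\varepsilon>0$ such that, for $h<h_\varepsilon$ and all $q$ supported in $K$,*
$$
W_1(q,\mathcal M)\le\varepsilon+C_\varepsilon\,\frac{R_h(q)}{h^2}. \tag{7}
$$
*For any iterates $q^{(0)},\dots,q^{(n)}$ supported in $K$, the average $\bar q=\frac1n\sum_{k<n}q^{(k)}$ satisfies*
$$
R_h(\bar q)\le\frac1n\sum_{k<n}W_1\big(q^{(k+1)},\widehat{\mathcal P}_hq^{(k)}\big)+\frac{\operatorname{diam}K}{n}. \tag{8}
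$$

*Proof.* If Eq. 7 fails, there are $h_j\to0$ and $q_j$ with $W_1(q_j,\mathcal M)>\varepsilon+jR_{h_j}(q_j)/h_j^2$. The left side is bounded, so a convergent subsequence contradicts Theorem 1(a). Eq. 8 follows from joint convexity of $W_1$, since shifting the average by one index moves mass at most $1/n$. □

Long training runs with mean fitting error $o(h^2)$ therefore approach $\mathcal M$ on average, whatever the direction of their errors. With exact targets, a run can remain on a periodic orbit forever with zero fitting error.

## 6 Conclusion

Replacing trajectories by chords reduces the limiting solutions of self-consistency from all invariant measures to mixtures of SRB measures and equilibria. The reduction takes effect precisely when the residual is small compared with $h^2$. Shortening the operator step therefore has a cost: it lowers the interpolation bias, but tightens the fit needed to guarantee physical statistics.

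## 7 Limitations and Future Work

The theorem concerns the self-consistency term alone and does not show that an optimizer reaches the required residual. The constants in Eq. 7 are not explicit, and $\Delta T$ is fixed as $h\to0$. The Kuramoto–Sivashinsky and Hasegawa–Wakatani systems are not known to be sectional-hyperbolic, so we make no claim about them.

Some dynamical assumption is necessary. If $|u|$ is conserved and the operator is exact, interpolating between $z$ and $\Phi^hz$ lowers $|u|^2$ by $\alpha(1-\alpha)|\Phi^hz-z|^2$. Distributions in a fixed ball with residual $o(h^2)$ then concentrate on equilibria.

## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently checked.

## References

A. Abdulle and G. Garegnani. Random time step probabilistic methods for uncertainty quantification in chaotic and geometric numerical integration. *Stat. Comput.*, 30, 2020.

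A. Agazzi, J. C. Mattingly, and O. Melikechi. Random splitting of fluid models: Ergodicity and convergence. arXiv:2201.06643, 2022.

Anonymous. Learning invariant measures with physics supervision. Submitted to *ICLR*, 2027.

V. Araújo. Finitely many physical measures for sectional-hyperbolic attracting sets and statistical stability. *Ergodic Theory Dynam. Systems*, 41, 2021.

V. Araújo, M. J. Pacifico, E. R. Pujals, and M. Viana. Singular-hyperbolic attractors are chaotic. *Trans. Amer. Math. Soc.*, 361, 2009.

Y. Bakhtin and T. Hurth. Invariant densities for dynamical systems with random switching. *Nonlinearity*, 25, 2012.

E. Catsigeras, M. Cerminara, and H. Enrich. The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting. *Ergodic Theory Dynam. Systems*, 35, 2015.

W. Cowieson and L.-S. Young. SRB measures as zero-noise limits. *Ergodic Theory Dynam. Systems*, 25, 2005.

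S. Crovisier, D. Yang, and J. Zhang. Empirical measures of partially hyperbolic attractors. *Comm. Math. Phys.*, 375, 2020.

I. Gekhtman, S. Machado, O. Solan, and Y. Yifrach. The structure of almost stationary measures. arXiv:2608.01466, 2026.

M. Gianfelice and S. Vaienti. Stochastic stability of the classical Lorenz flow under impulsive type forcing. arXiv:1806.04737, 2018.

E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.

Y. Kifer. Entropy via random perturbations. *Trans. Amer. Math. Soc.*, 282, 1984.

Y. Kifer. *Random Perturbations of Dynamical Systems*. Birkhäuser, 1988.

Y. Kifer. Computations in dynamical systems via random perturbations. *Discrete Contin. Dyn. Syst.*, 3, 1997.

J. Latz. The random timestep Euler method and its continuous dynamics. arXiv:2408.01409, 2024.

F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms, Part I. *Ann. of Math.*, 122, 1985.

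S. Liao. On $(\eta,d)$-contractible orbits of vector fields. *Systems Sci. Math. Sci.*, 2, 1989.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

R. Metzger and C. A. Morales. Stochastic stability of sectional-Anosov flows. arXiv:1505.01761, 2015.

C. A. Morales, M. J. Pacifico, and E. R. Pujals. Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers. *Ann. of Math.*, 160, 2004.

D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 9, 1978.

W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.*, 2, 2002.

P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

L.-S. Young. Stochastic stability of hyperbolic attractors. *Ergodic Theory Dynam. Systems*, 6, 1986.

## A Proof of Theorem 1

*Proof of (a).* We turn $q_h$ into a stationary pseudo-orbit and record its position transverse to the flow at resolution $h^2$. Parts 2 and 3 bound the entropy of this record from above by the entropy of $\mu$. Part 4 bounds it from below by the expansion of the kicks. Together they give the equality in (F1).

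We write $H$ for Shannon entropy and $\overline H$ for the entropy rate of a stationary sequence. An integer variable $I$ satisfies
$$
H(I)\le2+\log(1+\mathbb E|I|). \tag{9}
$$

**Part 1: A stationary pseudo-orbit.** Passing to the limit in the residual gives $\mu=\mathbb E\,\mathcal P_s\mu$. Iterating, $\mu=\mathbb E\,\mathcal P_{s_1+\dots+s_n}\mu$ for independent durations. The total variation distance between the law of this sum and any fixed translate tends to zero. Thus $\mu$ is flow-invariant, and $\mu(\Lambda)=1$ by recurrence. Write $\nu=\mu|_{\Lambda\setminus S}$.

*Cones.* Choose $T$ so that, on $\Lambda$, the map $f=\Phi^T$ expands areas in $E^{cu}$ by at least $4$ and
$$
\lambda:=\|Df|_{E^s}\|\le\tfrac14\min(1,\lambda'),\qquad \lambda':=\|(Df|_{E^{cu}})^{-1}\|^{-1}.
$$
Set $f_h=\Phi_h^T$. Extend the splitting and $J$ continuously near $\Lambda$. Using the splitting at $u$, define the cone defect
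$$
c_u(w)=(|w^s|-\kappa|w^{cu}|)_+.
$$
Choose $\kappa\in(0,1)$ small. Then choose a small neighborhood $U=\Phi^t(U_0)$ and a small $\eta>0$. For small $h$ and $u\in U$, the following hold.

- **(C1)** If $u_1\in U$, $|u_1-f_hu|\le\eta$, and $|w_1-Df_h(u)w|\le\sqrt\eta\,|w|$, then $c_{u_1}(w_1)\le\frac12c_u(w)$.
- **(C2)** If $v,w$ lie in the cone $\{z:|z^s|\le2\kappa|z^{cu}|\}$ and $|v\wedge w|\ge\frac12|v||w|$, then $|Df_h(u)v\wedge Df_h(u)w|\ge3|v\wedge w|$.

Property (C2) follows by compactness. For (C1), comparison with a nearest point of $\Lambda$ gives
$$
|w_1^s|\le\lambda|w^s|+\theta|w|,\qquad |w_1^{cu}|\ge\lambda'|w^{cu}|-\theta|w|,
$$
where $\theta\to0$ as $U$, $\eta$, and $h$ shrink. For $\theta$ small relative to $\kappa$, this yields $|w_1^s|-\kappa|w_1^{cu}|\le(\lambda+2\theta)(|w^s|-\kappa|w^{cu}|)$.

Below, $C$ may depend on these choices. Constants in $O(\eta)$ depend only on $F$ and $T$.

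*The process.* Disintegrate an optimal coupling of $\widehat{\mathcal P}_hq_h$ and $q_h$. This gives a two-sided stationary chain with marginal $q_h$,
$$
u_j=\widehat\Phi^{s_j}(u_{j-1})+\zeta_j,\qquad \mathbb E|\zeta_j|=R_h(q_h),
$$
where $s_j=(n_j+\alpha_j)h$ is uniform and independent of the past.

Form its stationary suspension. That is, reweight the law by $2s_1/\Delta T\le2$, draw $t_1$ uniformly in $(0,s_1)$, and set
$$
t_j-t_{j-1}=s_j,\qquad Y_t=\Phi_h^{t-t_j}(u_j)\quad\text{for }t_j\le t<t_{j+1}.
$$
The durations $s_2,s_3,\dots$ remain independent and uniform, and are independent of $t_1$ and $(u_j,s_j)_{j\le1}$. Since $u_0\sim q_h$ is independent of $t_0$, the law of $Y_0$ tends to $\mu$. By Eq. 4,
$$
Y_{t_j}-Y_{t_j-}=h^2a_jG(Y_{t_j-})+o(h^2)+\zeta_j,\qquad a_j=\tfrac12\alpha_j(1-\alpha_j). \tag{10}
$$
Jumps have intensity $2/\Delta T$. Campbell's formula and Grönwall's inequality therefore give $\mathbb E|Y_T-f_hY_0|\le Ch^2$.

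Since $f(U)\subset\operatorname{int}U$, Markov's inequality gives $\mathbb P(Y_0\in U,\,Y_T\notin U)\le Ch^2$. By stationarity, the reverse transition has the same probability. Let $(O_k)$ be an independent stationary exact orbit of $f_h$ in $U$. Put $X_k=Y_{kT}$ if $Y_{kT}\in U$, and $X_k=O_k$ otherwise. Then $X$ is stationary with values in $U$, and
$$
\boxed{\mathbb E|X_{k+1}-f_hX_k|\le Ch^2,\qquad \operatorname{law}(X_0)\to\mu.} \tag{11}
$$

**Part 2: Coarse labels cost little more than the entropy of $\mu$.** Fix an integer $m\ge2$ and $\gamma>0$. Constants $C'$ may depend on $m$, $\gamma$, and the choices made from them, but not on $h$ or on the integer $N$ introduced later.

Choose $r>0$ small, with $\nu(\operatorname{dist}(\cdot,S)\le2r)<\gamma$. Let $\xi$ be a finite partition of $U$ with $\mu$-null boundaries. Its cells are the balls $B(p,r)$, $p\in S$, and *regular cells* whose diameters are sufficiently small in terms of $m$ and $r$. Define the level
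$$
\ell(u)=\lfloor\log\max(|F_h(u)|,h^2)\rfloor.
$$

Let $p_h$ be the zero of $F_h$ near $p\in S$. On a fixed neighborhood of $p$, the speed $|F_h(u)|$ is comparable to $|u-p_h|$. If $u\in B(p,r)$ and $|F_h(u)|\ge h^2$, then $y(u)=e^{-\ell(u)}(u-p_h)$ lies in a fixed shell $C^{-1}\le|y|\le C$.

Set $A=Df(p)$, and let $\eta'$ be a small fixed multiple of $\eta$. Consider the hyperplanes
$$
(A^ky)_i=b\,\eta'e^j,\qquad 0\le k<m,\quad 1\le i\le d,\quad |j|\le Cm,\quad |b|\le1+3/\eta',
$$
with all indices integers. These $O(m^2)$ hyperplanes have $O(m^{2d})$ faces. Suppose $y,y'$ lie in the shell and in the same face. Taking $j=\lfloor\log|A^ky|\rfloor$ shows that
$$
|A^k(y-y')|\le\sqrt d\,\eta'|A^ky|\qquad(0\le k<m). \tag{12}
$$
Let $\phi(u)$ be the face containing $y(u)$, with a dummy value where $y(u)$ is undefined. The *label* of $u$ is $L(u)=(\xi(u),\ell(u),\phi(u))$. For small $h$,
$$
L(u)=L(u')\ \Longrightarrow\ |f_h^ku-f_h^ku'|\le\eta|F_h(f_h^ku)|+C'h^2\quad(0\le k<m). \tag{13}
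$$
There are three cases. In a regular cell, Eq. 13 follows from the small diameter. In a ball with the dummy value, $|u-u'|\le Ch^2$. Otherwise, $e^{-\ell(u)}(f_h^ku-p_h)-A^ky(u)$ tends uniformly to zero as $r,h\to0$ with $m$ fixed, while $|A^ky|$ is bounded below. For small $r$, Eq. 12 then gives Eq. 13.

We bound the entropy rates of the three components of $(L(X_{jm}))_j$. By Eq. 11, the finite-dimensional laws of $(\xi(X_{jm}))_j$ converge to those of the $\xi$-itinerary of $(f^m,\mu)$. Their limiting rate is therefore at most $m\operatorname{Ent}(\mu)$. Next, $F_h\circ f_h=Df_h\,F_h$ gives
$$
|\ell(X_{k+1})-\ell(X_k)|\le C+\log\big(1+C|X_{k+1}-f_hX_k|/h^2\big).
$$
Hence $\mathbb E|\ell(X_m)-\ell(X_0)|\le Cm$, and Eq. 9 bounds the rate of the levels by $C\log m$. The faces also cost at most $C\log m$. Thus
$$
\boxed{\limsup_{h\to0}\overline H\big((L(X_{jm}))_j\big)\le m\operatorname{Ent}(\mu)+C\log m.} \tag{14}
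$$

**Part 3: The labels determine the transverse position at scale $h^2$.** Let $\mathcal L$ be the $\sigma$-algebra generated by $L(X_{jm})$, $j\in\mathbb Z$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal L$. The pair is stationary under the shift by $m$. Set
$$
e_k=|X_{k+1}-f_hX_k|+|X'_{k+1}-f_hX'_k|+\big(|X'_k-X_k|-\eta|F_h(X_k)|\big)_+.
$$
Eqs. 11 and 13 give $\mathbb Ee_k\le C'h^2$. Define
$$
\chi_k=c_{X_k}(F_h(X_k))+\max_{|t|\le10\eta}c_{X_k}(\Phi_h^tX'_k-X_k),
$$
$$
\mathcal A(u,u')=|F_h(u)|\min_{|t|\le10\eta}|\Phi_h^tu'-u|,\qquad \mathcal A_k=\mathcal A(X_k,X'_k).
$$
The quantity $\mathcal A$ is an area, so it expands even during slow passages near equilibria. We claim that
$$
\chi_{k+1}\le\tfrac12\chi_k+Ce_k,\qquad \mathcal A_k\le\tfrac12\mathcal A_{k+1}+C(e_k+\chi_k). \tag{15}
$$
Write $u=X_k$, $u'=X'_k$, $v=F_h(u)$, and $z_t=\Phi_h^tu'-u$.

*The first inequality.* It is trivial if $e_k>\eta$, since $\chi_{k+1}$ is bounded. Otherwise $z_t=O(\eta)$, and
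$$
\Phi_h^tf_hu'-f_hu=f_h(u+z_t)-f_hu=Df_h(u)z_t+O(\eta|z_t|). \tag{16}
$$
The left side is within $Ce_k$ of $\Phi_h^tX'_{k+1}-X_{k+1}$. Likewise, $Df_h(u)v$ is within $Ce_k$ of $F_h(X_{k+1})$. Now apply (C1) and the fact that $c_{X_{k+1}}$ is uniformly Lipschitz.

*The second inequality.* If $e_k\ge\eta|v|$, then $\mathcal A_k\le C|v|\le Ce_k$. Otherwise $|z_0|\le2\eta|v|$, and $\dot z_t=v+O(\eta|v|)$ for $|t|\le10\eta$. Thus $|z_{\pm10\eta}|>|z_0|$, so $|z_t|$ is minimized at an interior time $t_*$. The vector $w=z_{t_*}$ is orthogonal to $\dot z_{t_*}$. Hence
$$
\mathcal A_k=|v||w|,\qquad |v\wedge w|\ge(1-O(\eta))|v||w|.
$$
We may assume $w\ne0$. A vector $z$ outside the cone in (C2) satisfies $|z|\le Cc_u(z)$. If $v$ or $w$ is outside that cone, it follows that $\mathcal A_k\le C\chi_k$.

Suppose both are inside, and put $\tau=t-t_*$. Near-orthogonality gives $|\tau||v|\le2|w+\tau v|$, so $z_t=w+\tau v+O(\eta|w+\tau v|)$. By Eq. 16 and (C2),
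$$
\begin{aligned}
|F_h(f_hu)|\,|\Phi_h^tf_hu'-f_hu|&\ge(1-O(\eta))\,|Df_hv|\,|Df_h(w+\tau v)|\\
&\ge(1-O(\eta))\,|Df_hv\wedge Df_hw|\ \ge\ 2|v||w|.
\end{aligned}
$$
Thus $\mathcal A(f_hu,f_hu')\ge2\mathcal A_k$. Since $\mathcal A$ is uniformly Lipschitz on $U\times U$, Eq. 15 follows.

Take expectations in Eq. 15 and sum over $0\le k<m$. Stationarity gives first $\sum_k\mathbb E\chi_k\le C'h^2$, and then
$$
\mathbb E\mathcal A_0\le C'h^2. \tag{17}
$$

*The fine record.* Each regular cell $B$ lies deep inside a ball $\widehat B$ contained in a flow box. Let $\pi_{B,h}:\widehat B\to\mathbb R^{d-1}$ be projection along the flow of $F_h$ onto a fixed transversal. These maps converge in $C^1$ to a submersion $\pi_B$ with $\ker D\pi_B=\mathbb RF$. Define
$$
Z(u)=\big(B,\lfloor\pi_{B,h}(u)/h^2\rfloor\big)\quad\text{for }u\in B,
$$
and $Z(u)=\xi(u)$ on the balls around $S$.

If $u,u'\in B$, the minimizing time in $\mathcal A(u,u')$ is $O(\operatorname{diam}B/|F_h(u)|)$. The corresponding orbit segment stays in $\widehat B$, so $|\pi_{B,h}u-\pi_{B,h}u'|\le C'\mathcal A(u,u')$. Conditional independence, Eq. 9, and Eq. 17 now give
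$$
H(Z(X_0)\mid\mathcal L)=H(Z(X_0)\mid\mathcal L,X')\le C'.
$$
Let $N$ be a multiple of $m$. The entropy rate of $(Z(X_{jN}))_j$ is at most that of the labels, taken in blocks of $N/m$, plus $H(Z(X_0)\mid\mathcal L)$. With Eq. 14, this yields
$$
\boxed{\limsup_{h\to0}\overline H\big((Z(X_{jN}))_j\big)\le N\Big(\operatorname{Ent}(\mu)+C\frac{\log m}{m}\Big)+C'.} \tag{18}
$$

**Part 4: The kicks produce the full unstable entropy.** Take $NT>(d_u+1)\Delta T$, and let $I=\{2,\dots,d_u+1\}$. Let $\mathcal G$ be generated by $t_1$, $(u_j,s_j)_{j\le1}$, the orbit $O$, all $n_j$, and all $\alpha_j$ with $j\notin I$. It contains the past $(X_k)_{k\le0}$, so
$$
\overline H\big((Z(X_{jN}))_j\big)\ge H(Z(X_N)\mid\mathcal G). \tag{19}
$$
The vector $a=(a_j)_{j\in I}$ is independent of $\mathcal G$. Its density on $(0,1/8)^{d_u}$ is $\psi(a)=\prod_j4(1-8a_j)^{-1/2}$, and $\mathbb E|\log\psi(a)|<\infty$.

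*Linearization.* Let $x$ be a measurably chosen nearest point of $\Lambda$ to $Y_0$, and put $x_N=f^Nx$. Set $\tilde t_j=t_1+h(n_2+\dots+n_j)$. These variables are $\mathcal G$-measurable, and $|t_j-\tilde t_j|\le jh$.

The law of $(t_j)$ does not depend on $h$. It has finitely many points in $[0,NT]$ and almost surely none at $NT$. With probability tending to one, the conditions $t_j\le NT$ and $\tilde t_j\le NT$ therefore select the same indices. Telescoping over the jumps in Eq. 10 gives
$$
Y_{NT}=f_h^NY_0+h^2Df^N(x)\sum_{j\ge1:\ \tilde t_j\le NT}a_j\,g_x(\tilde t_j)+o_{\mathbb P}(h^2),
$$
with $g_x$ as in Eq. 5. Here we use $R_h(q_h)=o(h^2)$, which makes each $\zeta_j$ negligible however it depends on the kicks. Collecting the $\mathcal G$-measurable terms into $y$, we obtain
$$
Y_{NT}=y+h^2Ma+o_{\mathbb P}(h^2),\qquad M=Df^N(x)\big(g_x(\tilde t_j)\big)_{j\in I}, \tag{20}
$$
where $y-x_N\to0$ in probability.

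*Nondegeneracy.* For $x\in\Lambda\setminus S$, let $\Pi_x$ be the orthogonal projection onto the $d_u$-dimensional space $(E_x^s\oplus\mathbb RF(x))^\perp$. Define
$$
\Theta(x,\mathbf t)=\big|\det(\Pi_xg_x(t_j))_{j\in I}\big|.
$$
Suppose $x$ is recurrent. The bracket condition then holds along its whole orbit. By Eq. 5, no nonzero linear functional of $\Pi_xg_x(t)$ has a zero of infinite order, so its zeros are isolated. Choosing the columns successively shows that $\Theta(x,\mathbf t)>0$ for Lebesgue-almost every $\mathbf t$.

Pass to a subsequence along which $(x,(\tilde t_j)_{j\in I})$ converges in law. The increments $hn_j$ are independent of $(x,t_1)$ and become uniform. In the limit, $x$ has law $\mu$ and the times have a conditional density. By Poincaré recurrence, there is $\theta_0>0$, independent of $N$, such that
$$
\limsup_{h\to0}\mathbb P\big(\operatorname{dist}(x,S)\ge r,\ \Theta(x,\tilde{\mathbf t})\le\theta_0\big)\le\gamma. \tag{21}
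$$

Put $J_N=\prod_{k<N}J\circ f^k$. The map induced by $Df^N(x)$ modulo $E^s\oplus\mathbb RF$ has Jacobian comparable to $J_N(x)|F(x)|/|F(x_N)|$, uniformly in $N$. On the event $\{\operatorname{dist}(x,S)>r,\ \Theta>\theta_0\}$, it follows that
$$
|\det(\Pi_{x_N}M)|\ge J_N(x)/C'. \tag{22}
$$

*Recovering the kicks.* Let $E_0=\{\operatorname{dist}(x,S)>r\}$. Let $E\subset E_0$ be the event that $\Theta>\theta_0$, that $Y_{NT}$ lies in a regular cell $B$ with $y,x_N\in\widehat B$, and that
$$
|\pi_{B,h}(Y_{NT})-\pi_{B,h}(y)-h^2D\pi_B(x_N)Ma|\le h^2.
$$
By invariance of $\nu$, the event $E_0\cap\{\operatorname{dist}(x_N,S)\le2r\}$ has limiting probability at most $\gamma$. Eqs. 20 and 21 thus give $\limsup\mathbb P(E_0\setminus E)\le2\gamma$.

On $E$, the value $Z(X_N)=z=(B,i)$ confines $a$ to the $\mathcal G$-measurable set
$$
A_z=\{a':|h^{-2}\pi_{B,h}(y)+D\pi_B(x_N)Ma'-i|\le1+\sqrt d\}.
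$$
Take $A_z$ empty when this expression is undefined. Since $|\Pi_{x_N}w|\le C'|D\pi_B(x_N)w|$, the set $\Pi_{x_N}MA_z$ has diameter at most $C'$. Whenever Eq. 22 holds, we therefore have $\operatorname{Leb}(A_z)\le\vartheta:=C'/J_N(x)$.

Write $P_z=\mathbb P(Z(X_N)=z\mid\mathcal G)$. Independence of $a$ from $\mathcal G$ gives
$$
\mathbb E\left[\mathbf 1_E\frac{P_{Z(X_N)}}{\vartheta\,\psi(a)}\,\Big|\,\mathcal G\right]\le\sum_zP_z=1.
$$
Using $\log t\le t$, we obtain
$$
H(Z(X_N)\mid\mathcal G)\ge\mathbb E[-\mathbf 1_E\log P_{Z(X_N)}]\ge\mathbb E[\mathbf 1_E\log J_N(x)]-C'.
$$
Now $|\log J_N|\le CN$, the law of $x$ tends to $\mu$, and $\int\log J_N\,d\nu=N\int\log J\,d\nu$. With Eq. 19, this yields
$$
\boxed{\liminf_{h\to0}\overline H\big((Z(X_{jN}))_j\big)\ge N\Big(\int\log J\,d\nu-C\gamma\Big)-C'.} \tag{23}
$$

Compare Eqs. 18 and 23, divide by $N$, and let $N\to\infty$. Then let $\gamma\to0$ and $m\to\infty$. The result is
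$$
\operatorname{Ent}(\mu)\ge\int\log J\,d\nu.
$$
Entropy is affine and vanishes on equilibria. Either $\nu=0$, or its normalization attains equality in (F1) and is a mixture of the measures in (F2). In both cases $\mu\in\mathcal M$. □

### A.1 Existence of Physical Solutions

*Proof of (b).* Fix $x_*\in\Lambda$, and let $D_h$ be the disc of radius $h$ about $x_*$ in $x_*+E^{cu}_{x_*}$. Draw $u_0$ uniformly from $D_h$, and set $u_j=\widehat\Phi^{s_j}(u_{j-1})$. With $t_j=s_1+\dots+s_j$, now put $Y_t=\Phi^{t-t_j}(u_j)$ on $[t_j,t_{j+1})$ and $X_k=Y_{kT}$.

Each substep $\mathrm{id}+\alpha hV_h$ differs from $\Phi^{\alpha h}$ by $o(1)\alpha h$ in $C^1$. Hence $\|\widehat\Phi^s\circ\Phi^{-s}-\mathrm{id}\|_{C^1}=o(1)s$. The durations ending in an interval of length $T$ sum to at most $T+\Delta T$. Thus $X_k=\Psi_k(X_{k-1})$, where the $\Psi_k$ are diffeomorphisms determined by the durations and
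$$
\|\Psi_k-f\|_{C^1}\to0\quad\text{uniformly as }h\to0. \tag{24}
$$
The chain therefore stays in neighborhoods shrinking to $\Lambda$. Its kernel is Feller, so a subsequence of the Cesàro averages of $\operatorname{law}(u_j)$ converges to a fixed point $q_h^*$.

Let $\mu$ be a limit point of $q_h^*$. By (a), it suffices to show that $\mu(S)=0$.

The duration $s_{j+1}$ is independent of $u_j$, and $t_j/j\to\Delta T/2$ in $L^1$. Along the same subsequence, the time averages of $\operatorname{law}(Y_t)$ therefore converge to a mixture of $\mathcal P_sq_h^*$, $0\le s\le\Delta T$. This mixture tends to $\mu$ as $h\to0$. We can thus choose integers $n=n_h\ge1/h$ such that the time average over $[0,nT]$ tends to $\mu$. Along a further subsequence, $\frac1n\sum_{k<n}\operatorname{law}(X_k)$ converges to an $f$-invariant measure $\mu'$ on $\Lambda$, with $\mu=\frac1T\int_0^T\mathcal P_t\mu'\,dt$. In particular, $\mu(S)=\mu'(S)$.

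Let $\xi$ be a finite partition of $U$ with sufficiently small cells and $\mu'$-null boundaries. Fix the durations and write $\Psi=\Psi_n\circ\dots\circ\Psi_1$. Let $Q\subset D_h$ be the set of initial points with a given itinerary $(\xi(X_k))_{k\le n}$.

By (C1) and Eq. 24, the difference of two orbits starting in $Q$ has zero cone defect at every step. Hence $\Psi(Q)$ is a uniformly Lipschitz graph over a bounded subset of a $(d_u+1)$-plane. The area formula gives $\int_Q\operatorname{Jac}(\Psi|_{D_h})\le C$. Apply Jensen's inequality on each $Q$ and average over the durations. Since conditioning reduces entropy,
$$
H\big((\xi(X_k))_{k\le n}\big)\ge\mathbb E\log\operatorname{Jac}(\Psi|_{D_h})+\log\operatorname{vol}(D_h)-C.
$$
Property (C1) holds with arbitrarily small $\kappa$ once $U$, $\eta$, and $h$ are small. The tangent planes of the images of $D_h$ thus approach $E^{cu}$ uniformly. The right side is therefore $n\int\log J\,d\mu'+o(n)$.

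Subadditivity and concavity of entropy bound the left side by $n\operatorname{Ent}(\mu')+o(n)$, as in the proof of the variational principle (Walters, 1982, Theorem 8.6). That argument applies because, by Eq. 24, the averaged laws of blocks of any fixed length converge to those of $(f,\mu')$. Combining the two bounds with (F1),
$$
\int_\Lambda\log J\,d\mu'\le\operatorname{Ent}(\mu')\le\int_{\Lambda\setminus S}\log J\,d\mu'.
$$
Area expansion implies $J>1$, so $\mu'(S)=0$.

Finally, $V_h$ has a zero converging to each $p\in S$, and the point mass at that zero has residual zero. If $k_0=1$, mixtures of these masses with $q_h^*$ converge to any prescribed element of $\mathcal M$. □

### A.2 Sharpness

*Proof of (c).* The hyperbolic periodic orbit in (F2) persists for $F_h$. Let $\omega_h$ be the invariant probability on its continuation. Coupling $\widehat\Phi^s(u)$ with $\Phi_h^s(u)$ and using Eq. 4 gives $R_h(\omega_h)\le Ch^2$.

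Take $\theta=\min(1,c/C)$ and $q_h=(1-\theta)q_h^*+\theta\omega_h$. By convexity, $R_h(q_h)\le ch^2$. Every limit point gives mass at least $\theta$ to the periodic orbit. Every measure in $\mathcal M$ gives it mass zero, because the ergodic measures $\mu_i$ have positive entropy. □
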